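\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bw}{\bm{w}}
\newcommand{\tW}{\widetilde{\bm{W}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\convP}{\stackrel{P}{\rightarrow}}
\newcommand{\convv}{\stackrel{v}{\rightarrow}}

\begin{document}

\title{An elementary proof of asymptotic normality for partial tail correlation}
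\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial tail correlation measures the extremal association between two variables once the others have been accounted for. The test of Kim and Lee for its vanishing rests on a central limit theorem for a Schur complement of the empirical tail pairwise dependence matrix. In this paper, we prove that theorem from Chebyshev's inequality and Lindeberg's theorem, with no weak convergence of processes or random measures. The random threshold is enclosed between two deterministic ones, and an exact matrix identity takes care of the estimated regression coefficients. The proof allows any norm and ties among the radii, and it holds under the alternative as well as the null. It also removes the reliance of the original argument on an incorrect rate of convergence.
\end{abstract}

\section{Introduction} \label{s:int}

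Dependence among many extremes is hard to model in full, and it is often studied through pairwise summaries. \cite{CT} collect such summaries in the tail pairwise dependence matrix (TPDM), which plays the part of a covariance matrix. Later work builds on this analogy: \cite{Lee} and \cite{Gong} introduce the {\it partial tail correlation}; \cite{KL} derive a test of whether it is zero; and \cite{Jiang} use such tests for causal discovery. The basis of the test is Theorem~5.7 of \cite{KL}. Let $\hS_{K|L}$ be the $2\times2$ Schur complement of the TPDM estimated from the $k$ largest observations. The theorem states that, under a second-order condition and zero partial tail correlation,
\[
\sqrt{k}\,[\hS_{K|L}]_{12}\Rightarrow N(0,\tau^2),
\]
with an explicit variance $\tau^2$.

Two things prevent a direct use of the classical central limit theorem. The first is that the threshold is an order statistic. Following \cite{LR}, Kim and Lee index the statistic by the threshold and show that the resulting process converges to Brownian motion in $D[0,\infty)$. This takes the d\'ecoupage de L\'evy, a functional central limit theorem, a tightness argument and two random changes of time. The second is that the regression coefficients are estimated. Here they use the assertion that the TPDM is estimated with error $o_P(k^{-1/2})$, which is incorrect; see Remark~\ref{r:rate}.

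The shortest correct derivation that we know how to assemble from the literature applies the Cram\'er--Wold device and the delta method to Theorem~1 of \cite{LR}, as extended by \citet[Theorem~4]{KK}. The functional limit theorem is then still present, inside the cited result, and the locally uniform bias condition of that result remains to be checked. In related work, \cite{KDK} extend the functional approach to random sample sizes, and \cite{BK} obtain a linear expansion like~\eqref{e:lin} below for rank-based conditional tail coefficients, under a differentiability condition on the copula.

In this work, we show that no functional limit theorem is needed. Only $O_P(\sqrt k)$ observations lie between the random threshold and its deterministic counterpart. A sum over a fixed window of that size has standard deviation $O(k^{1/4})$, so on the scale $\sqrt k$ it can be replaced by its mean. By monotonicity, finitely many fixed windows are enough. This idea comes from the proof by \cite{Ghosh} of the weak Bahadur representation of a sample quantile, and we adapt it to sums of angular components. For the estimated coefficients, a standard manipulation of Schur complements shows that consistency is all that is required.

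Section~\ref{s:BG} gives the definitions and the second-order condition. Section~\ref{s:E} contains the whole proof, which uses no result of \cite{KL}, and Section~\ref{s:D} discusses its scope. Appendix~\ref{s:app} gives an example concerning the interpretation of the second-order condition and is not needed for the proof.

\section{Background} \label{s:BG}

We recall the parameters in Section~\ref{ss:PTC} and the assumption in Section~\ref{ss:2nd}.

\subsection{Partial Tail Correlation} \label{ss:PTC}

Fix any norm on $\mathbb{R}^p$, $p\ge2$, and let $\Theta=\{\bw\in[0,\infty)^p:\|\bw\|=1\}$. Let $\bX$ be a regularly varying random vector in $[0,\infty)^p$ with tail index $\alpha>0$ and angular measure $H$ on $\Theta$. Write $R=\|\bX\|$ and $\bW=\bX/R$, with $\bW$ any fixed point of $\Theta$ when $R=0$. Let $m=H(\Theta)$, and let $\tW$ have law $H/m$. The TPDM is
\[
\Sigma=mE[\tW\tW^{\top}].
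\]
Order the coordinates so that the pair $K=\{i,j\}$ comes first, and let $L$ contain the others. For $\Sigma$ of full rank, and hence positive definite, put
\begin{equation}\label{e:A}
A=\begin{bmatrix}A_1&A_2\end{bmatrix}=\begin{bmatrix}I_{2\times2}\\-\Sigma_{LL}^{-1}\Sigma_{LK}\end{bmatrix},\qquad
\Sigma_{K|L}=A^{\top}\Sigma A=\Sigma_{KK}-\Sigma_{KL}\Sigma_{LL}^{-1}\Sigma_{LK}.
\end{equation}
The partial tail correlation is $\rho_{ij|L}=[\Sigma_{K|L}]_{12}/([\Sigma_{K|L}]_{11}[\Sigma_{K|L}]_{22})^{1/2}$.

\cite{KL} first introduce $\Sigma_{K|L}$ as the limit of $mE[A^{\top}\bY\bY^{\top}A/\|\bY\|_2^2\mid\|\bY\|_2>s]$ as $s\to\infty$, where $\bY$ is a transform of $\bX$ with the same angular measure for the Euclidean norm. By the definition of the angular measure this limit is $A^{\top}\Sigma A$, which is the form they use for inference.

\subsection{Second-Order Regular Variation} \label{ss:2nd}

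Throughout, $k=k(n)\to\infty$ and $k/n\to0$. Let $\nu_\alpha$ be the measure on $(0,\infty]$ with $\nu_\alpha(x,\infty]=x^{-\alpha}$. The following is Assumption~5.6 of \cite{KL}.

\begin{assumption}\label{a:2nd}
The pairs $(R_l,\bW_l)$, $1\le l\le n$, are i.i.d.\ copies of $(R,\bW)$, and $\Sigma$ has full rank. For a function $b(s)\to\infty$ and $b_n=b(n/k)$,
\begin{equation}\label{e:2nd}
\mu_n:=\sqrt k\left\{\frac nk P\left[\left(\frac R{b_n},\bW\right)\in\cdot\,\right]-\nu_\alpha\times\frac Hm\right\}\convv0\qquad\text{on }(0,\infty]\times\Theta.
\end{equation}
\end{assumption}

Since the $\mu_n$ are signed, the class of test functions in~\eqref{e:2nd} has to be specified; see \cite{HLS}. We give the symbol $\convv$ the meaning it has in Appendix~B of \cite{KL}: $\int g\,d\mu_n\to0$ for bounded, compactly supported Borel functions $g$ that are continuous $(\nu_\alpha\times H)$-almost everywhere. We need only the special case
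\begin{equation}\label{e:use}
\int_{B\times\Theta}f(\bw)\,\mu_n(dr,d\bw)\to0,
\end{equation}
where $f$ is continuous and $B$ is a Borel set, bounded away from $0$, with countable boundary.

\begin{remark}\label{r:mode}
(i) In proving their Lemma~A.5, Kim and Lee instead evaluate~\eqref{e:2nd} on arbitrary relatively compact product sets. This reading also gives~\eqref{e:use}. Indeed, a setwise convergent sequence of finite signed measures, here $\mu_n(B\times\cdot)$, is bounded in total variation by Nikodym's theorem, and $f$ is a uniform limit of simple functions.

(ii) The test functions cannot be restricted to continuous ones. Appendix~\ref{s:app} shows that the theorem would then be false.
\end{remark}

\section{Estimation of Partial Tail Correlation} \label{s:E}

Section~\ref{ss:EE} expresses the error of the Schur complement through the error of the TPDM. Section~\ref{ss:CLT} proves a central limit theorem for averages over the largest observations, and Section~\ref{ss:HT} combines the two.

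\subsection{Estimator for $\rho_{ij|L}$} \label{ss:EE}

Let $R_{(k)}$ be the $k$th largest of $R_1,\dots,R_n$. The TPDM is estimated by
\[
\hS=\frac mk\sum_{l=1}^n\bW_l\bW_l^{\top}I_{R_l\ge R_{(k)}}.
\]
Replacing $\Sigma$ by $\hS$ in Section~\ref{ss:PTC} gives $\hA=[\hA_1\ \hA_2]$, $\hS_{K|L}$ and $\hat\rho_{ij|L}$. They may be defined arbitrarily when $\hS$ is singular, an event whose probability will be seen to tend to zero.

\begin{lemma}\label{l:id}
If $\Sigma$ and $\hS$ have full rank, then
\[
\hS_{K|L}-\Sigma_{K|L}=\hA^{\top}(\hS-\Sigma)A.
\]
\end{lemma}

\begin{proof}
By~\eqref{e:A},
\[
\hA^{\top}\hS=\begin{bmatrix}\hS_{K|L}&0\end{bmatrix},\qquad
\Sigma A=\begin{bmatrix}\Sigma_{K|L}\\0\end{bmatrix}.
\]
The top block of both $A$ and $\hA$ is the identity, so $\hA^{\top}\hS A=\hS_{K|L}$ and $\hA^{\top}\Sigma A=\Sigma_{K|L}$.
\end{proof}

\subsection{Asymptotic Normality of Angular Averages} \label{ss:CLT}

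For a continuous, hence bounded, function $f:\Theta\to\mathbb{R}$, write $\bar f=E[f(\tW)]$. For $s\in\mathbb{R}$ and large $n$, define the deterministic thresholds
\[
u_n(s)=b_n\,(1+s/\sqrt k)^{-1/\alpha}.
\]
Condition~\eqref{e:2nd} enters the proof only through the next lemma. The lemma would be immediate if the convergence were assumed locally uniform in the threshold. To avoid assuming this, we use the classical sliding hump argument.

\begin{lemma}\label{l:mean}
Under Assumption~\ref{a:2nd}, for each continuous $f$ and each fixed $s\in\mathbb{R}$,
\begin{equation}\label{e:mean}
nE\big[f(\bW)I_{R\ge u_n(s)}\big]=(k+s\sqrt k)\bar f+o(\sqrt k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta_n(B)$ be the integral in~\eqref{e:use}, and let $x_n=u_n(s)/b_n\to1$. The claim is that $\beta_n([x_n,\infty])\to0$. Both $\beta_n([1,\infty])$ and $\beta_n((1,\infty])$ tend to zero. This settles $s=0$ and leaves us to show $\beta_n(J_n)\to0$, where $J_n=[x_n,1)$ if $s>0$ and $J_n=(1,x_n)$ if $s<0$.

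Suppose that $|\beta_n(J_n)|>3\ep>0$ for infinitely many $n$. For fixed $i$, we have $\beta_n(J_i)\to0$ by~\eqref{e:use}, and the total variation $|\beta_i|(J_n)$ tends to zero because $J_n$ shrinks to the empty set. We can therefore choose inductively a subsequence, relabeled $1,2,\dots$, such that $J_1\supset J_2\supset\cdots$ and
\[
|\beta_j(J_j)|>3\ep,\qquad\sum_{i<j}|\beta_j(J_i)|<\ep,\qquad|\beta_j|(J_{j+1})<\ep.
\]
The set $B=(J_1\setminus J_2)\cup(J_3\setminus J_4)\cup\cdots$ has countable boundary. Its indicator is the alternating series $I_{J_1}-I_{J_2}+\cdots$, which differs from its $j$th partial sum by at most $I_{J_{j+1}}$. Hence $|\beta_j(B)|>3\ep-\ep-\ep$ for all $j$, contradicting~\eqref{e:use}.
\end{proof}

The following proposition replaces $R_{(k)}$ by $b_n$ and is the main step.

\begin{proposition}\label{p:clt}
Under Assumption~\ref{a:2nd}, for each continuous $f$,
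\begin{equation}\label{e:lin}
T_f:=\sqrt k\left(\frac1k\sum_{l=1}^nf(\bW_l)I_{R_l\ge R_{(k)}}-\bar f\right)
=\frac1{\sqrt k}\sum_{l=1}^n\big(f(\bW_l)-\bar f\big)I_{R_l\ge b_n}+o_P(1),
\end{equation}
and $T_f\Rightarrow N(0,\var[f(\tW)])$.
\end{proposition}

\begin{proof}
By linearity, it suffices to prove~\eqref{e:lin} for $f\ge0$. Let $S_f(s)$ be defined like $T_f$, with $u_n(s)$ in place of $R_{(k)}$. By~\eqref{e:mean}, the difference $S_f(s)-S_f(0)$ has mean $s\bar f+o(1)$ and variance at most
\[
\|f\|_\infty^2\,\frac nk\,\big|P[R\ge u_n(s)]-P[R\ge b_n]\big|=O(k^{-1/2}).
\]
Put $Z=-S_1(0)$, where $1$ is the constant function. For each fixed $s$, Chebyshev's inequality gives
\begin{equation}\label{e:cheb}
S_f(s)=S_f(0)+s\bar f+o_P(1),\qquad S_1(s)=s-Z+o_P(1).
\end{equation}
Also $E[Z^2]\le1+o(1)$, since $k-\sqrt kZ$ is binomial with mean $k+o(\sqrt k)$.

Fix $\ep,M>0$, and let $G$ be the finite set of multiples of $\ep$ in $[-M-2\ep,M+2\ep]$. With probability at least $1-M^{-2}-o(1)$, we have $|Z|\le M$ and both remainders in~\eqref{e:cheb} are less than $\ep$ in absolute value for all $s\in G$. On this event, choose points of $G$ with
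\[
s_-\in[Z-2\ep,Z-\ep],\qquad s_+\in[Z+\ep,Z+2\ep].
\]
Then $S_1(s_-)<0<S_1(s_+)$. That is, fewer than $k$ radii reach $u_n(s_-)$ and more than $k$ reach $u_n(s_+)$. Thus $u_n(s_+)\le R_{(k)}<u_n(s_-)$, whether or not there are ties. Since $f\ge0$, it follows that $S_f(s_-)\le T_f\le S_f(s_+)$, and so
\[
|T_f-S_f(0)-Z\bar f|\le(1+2\bar f)\ep.
\]
As $\ep$ and $M$ are arbitrary, $T_f=S_f(0)-\bar fS_1(0)+o_P(1)$, which is~\eqref{e:lin}.

Now let $f$ be of any sign. The leading term on the right of~\eqref{e:lin} is a sum of $n$ i.i.d.\ variables bounded by $2\|f\|_\infty/\sqrt k\to0$. By~\eqref{e:mean} with $s=0$, applied to $f-\bar f$ and $(f-\bar f)^2$, its mean tends to $0$ and its variance to $\var[f(\tW)]$. Lindeberg's theorem, or Chebyshev's inequality if this variance is zero, gives the limit.
\end{proof}

\subsection{Hypothesis test for $\rho_{ij|L}$} \label{ss:HT}

The partial tail correlation vanishes exactly when
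\begin{equation}\label{e:HT}
H_0:\ [\Sigma_{K|L}]_{12}=0
\end{equation}
holds. Theorem~5.7 of \cite{KL} is the last assertion of the following theorem.

\begin{theorem}\label{t:AN}
Under Assumption~\ref{a:2nd},
\[
\sqrt k\,[\hS_{K|L}-\Sigma_{K|L}]_{12}\Rightarrow N(0,\tau^2),\qquad\tau^2=m^2\var[A_1^{\top}\tW\tW^{\top}A_2].
\]
In particular, $\sqrt k\,[\hS_{K|L}]_{12}\Rightarrow N(0,\tau^2)$ under~\eqref{e:HT}.
\end{theorem}

\begin{proof}
Proposition~\ref{p:clt}, applied to the entries of $m\bw\bw^{\top}$, shows that $D_n:=\sqrt k(\hS-\Sigma)=O_P(1)$. Hence $\hS\convP\Sigma$, so $\hS$ has full rank with probability tending to one and $\hA\convP A$. By Lemma~\ref{l:id},
\[
\sqrt k\,[\hS_{K|L}-\Sigma_{K|L}]_{12}=\hA_1^{\top}D_nA_2+o_P(1)=A_1^{\top}D_nA_2+o_P(1).
\]
Finally, $A_1^{\top}D_nA_2=T_f$ for $f(\bw)=mA_1^{\top}\bw\bw^{\top}A_2$, and Proposition~\ref{p:clt} applies once more.
\end{proof}

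The properties of the test follow. It rejects~\eqref{e:HT} when $\sqrt k\,|[\hS_{K|L}]_{12}|>z_q\hat\tau$, where $z_q$ is the upper $q$-quantile of the standard normal law, $0<q<1/2$, and
\[
\hat\tau^2=\frac{m^2}k\sum_{l=1}^n(\hA_1^{\top}\bW_l\bW_l^{\top}\hA_2)^2I_{R_l\ge R_{(k)}}.
\]

\begin{corollary}\label{c:test}
Suppose that Assumption~\ref{a:2nd} holds. Under~\eqref{e:HT},
\[
\sqrt k\,\hat\rho_{ij|L}\Rightarrow N\left(0,\frac{\tau^2}{[\Sigma_{K|L}]_{11}[\Sigma_{K|L}]_{22}}\right),
\]
and if $\tau>0$ the probability of rejection tends to $2q$. If~\eqref{e:HT} fails, then $\sqrt k\,|[\hS_{K|L}]_{12}|\convP\infty$ and the probability of rejection tends to one.
\end{corollary}

\begin{proof}
The statistic $\hat\tau^2$ is a linear combination of averages of monomials in $\bW_l$, with coefficients that are polynomials in $\hA$. Proposition~\ref{p:clt} and $\hA\convP A$ give $\hat\tau^2\convP\tau^2+[\Sigma_{K|L}]_{12}^2$. Since also $\hS_{K|L}\convP\Sigma_{K|L}$, all the claims follow from Theorem~\ref{t:AN} and Slutsky's lemma.
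\end{proof}

\begin{remark}\label{r:rate}
Proposition~A.8 of \cite{KL} asserts that $D_n\convP0$, and their proof of the theorem uses it to obtain $\sqrt k(\hA-A)\convP0$. By Proposition~\ref{p:clt}, $D_n\convP0$ would force $\tW\tW^{\top}$ to be almost surely constant, so that $\Sigma$ would have rank one. The assertion therefore fails whenever Assumption~\ref{a:2nd} holds. The error goes back to their Lemmas~A.6 and~A.7, which treat the fluctuations of sums over the exceedances as $o_P(\sqrt k)$. Their theorem is nevertheless correct, because by Lemma~\ref{l:id} no rate for $\hA$ is needed.
\end{remark}

\section{Discussion} \label{s:D}

We have derived the asymptotic normality of the partial tail correlation from means and variances at deterministic thresholds and one ordinary central limit theorem. Consistency of $\hS$ and the location of $R_{(k)}$ come out of the same argument and need no separate treatment.

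The proof of Proposition~\ref{p:clt} uses only~\eqref{e:mean}, and not the formula for $u_n(s)$. It therefore applies to any deterministic thresholds with that property, with $u_n(0)$ in the role of $b_n$. When $R$ has a continuous distribution, one may choose them so that $nP[R\ge u_n(s)]=k+s\sqrt k$. Then~\eqref{e:mean} becomes $nE[(f(\bW)-\bar f)I_{R\ge u_n(s)}]=o(\sqrt k)$, a bias condition of the kind used by \cite{LR}, with no second-order requirement on the law of $R$.

As in the theorem of \cite{KL}, the observations are independent and $m$ is treated as known. Serial dependence and standardization of the margins by ranks are not covered.

\appendix

\section{Proof of Remark~\ref{r:mode} (ii)} \label{s:app}

We construct a regularly varying vector with a full-rank TPDM satisfying~\eqref{e:HT}, such that $\int g\,d\mu_n\to0$ for all continuous, compactly supported $g$, but the conclusion of Theorem~\ref{t:AN} fails. The mechanism is the familiar cancellation of nearby masses of opposite sign, as in \citet[Example~3.5]{HLS}.

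Take $p=3$, $K=\{1,2\}$, the maximum norm, $\alpha=m=1$, $b(s)=s$ and $k=\lfloor n^{2/3}\rfloor$, so that $b_n\sim\sqrt k$. Let $H$ be uniform on the four points $(w_1,w_2,1)$ with $w_1,w_2\in\{0,1\}$, and let $\chi(\bw)=(2w_1-1)(2w_2-1)$. Then $\Sigma_{LL}=1$ and $\Sigma_{K|L}=I_{2\times2}/4$, so $\Sigma$ has full rank and~\eqref{e:HT} holds. On the four points, $A_1^{\top}\bw\bw^{\top}A_2=\chi(\bw)/4$, so $\tau^2=1/16$. Give $(R,\bW)$ the law
\[
\big(1+h(r)\chi(\bw)\big)\,r^{-2}\,dr\,H(d\bw),\quad r\ge1,\qquad
h=\sum_{j\ge1}2^{-j}\big(I_{[4^j,\,4^j+2^j)}-I_{[4^j-2^j,\,4^j)}\big).
\]
Then $R$ is standard Pareto. Since $h(r)\to0$ as $r\to\infty$, the vector $\bX=R\bW$ is regularly varying with angular measure $H$.

\medskip

\noindent{\it Convergence for continuous test functions:} Let $g$ be continuous with compact support, and put $\psi(x)=x^{-2}\int g(x,\bw)\chi(\bw)H(d\bw)$. This function is uniformly continuous, vanishes near $0$ and is $O(x^{-2})$. For large $n$,
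\[
\int g\,d\mu_n=\frac{\sqrt k}{b_n}\sum_{j\ge1}\int_0^1\left\{\psi\Big(\frac{4^j+2^jt}{b_n}\Big)-\psi\Big(\frac{4^j-2^jt}{b_n}\Big)\right\}dt.
\]
The terms with $4^j>Mb_n$ contribute $O(M^{-2})$, uniformly in $n$. For fixed $M$, the number of other nonzero terms is bounded, and in each of them the two arguments of $\psi$ differ by at most $2\sqrt{M/b_n}$. Letting $n\to\infty$ and then $M\to\infty$ gives $\int g\,d\mu_n\to0$.

\medskip

\noindent{\it Failure of the conclusion:} The proof of~\eqref{e:lin} uses~\eqref{e:mean} only for $f=1$ and through the relation $E[S_f(s)-S_f(0)]\to s\bar f$. Here the first holds exactly, and the second holds because $h(r)\to0$. So~\eqref{e:lin} remains valid, and the variance of its leading term still tends to $\var[f(\tW)]$. Along $n=64^i$ we have $b_n=\sqrt k=4^i$, and the mean of that term is $E[f(\tW)\chi(\tW)]$ multiplied by
\[
b_n^2\int_{b_n}^\infty h(r)r^{-2}\,dr=\int_0^1(1+2^{-i}t)^{-2}\,dt+\sum_{j>i}O(16^{i-j}2^{-j})\to1.
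\]
Hence $T_f\Rightarrow N(E[f(\tW)\chi(\tW)],\var[f(\tW)])$ along this subsequence, for each continuous $f$. The proof of Theorem~\ref{t:AN} now gives $\sqrt k\,[\hS_{K|L}]_{12}\Rightarrow N(1/4,1/16)$ along it, and this limit is not centered. \qed

\end{document}
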